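\documentclass[leqno,12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\HA}{\mathrm{HA}}
\newcommand{\pr}{\triangle}
\newcommand{\kk}{\mathsf{k}}
\newcommand{\up}{{\uparrow}}
\newcommand{\Up}{{\Uparrow}}

\begin{document}
\title{Arithmetical semantics for combined classical and intuitionistic logic: the modal logic of the slash}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Lewitzka's classical modal-epistemic logic $EL4$, the operator $\square$ is meant to express intuitionistic provability, and both reflection and the disjunction property count as provable. We ask whether this reading can be realized in arithmetic and which laws it imposes. We interpret $\square$ by a formalized Kleene--Aczel slash, and $K$ by any operator that provably obeys the basic epistemic laws. Over the sound extensions of Heyting Arithmetic HA that are verifiably closed under their own slash, the valid formulas are exactly the theorems of $EL4$ with two further axiom schemes, one of Grzegorczyk type and one of McKinsey type. This logic is decidable. A single theory, HA plus one true sentence, suffices for completeness. The logic obtained from HA alone is strictly stronger and is not determined here.
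\end{abstract}

\section{Introduction}

This paper starts from the modal systems by which Lewitzka \cite{lew1,lew2} combines classical propositional logic CPC with intuitionistic propositional logic IPC. These systems are classical, and they contain IPC through the map $\varphi\mapsto\square\varphi$. The epistemic versions $EL3$, $EL4$ and $EL5$ of \cite{lew2} add a knowledge operator whose laws are adapted from Artemov and Protopopescu \cite{artpro}. Their models are Heyting algebras with a designated ultrafilter of true propositions, and $\square\varphi$ is true precisely when $\varphi$ denotes the top element.

There is an obvious candidate for an intended model: the Lindenbaum algebra of Heyting Arithmetic HA, with the true sentences as ultrafilter. It is less obvious what the operation $\square$ should be, since the systems prove
\[
\square(\square\varphi\rightarrow\varphi)\qquad\text{and}\qquad
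\square\big(\square(\varphi\vee\psi)\rightarrow(\square\varphi\vee\square\psi)\big).
\]
G\"odel's provability predicate violates the first law. The usual remedy, ``provable and true'', violates the second (Lemma \ref{nogo}). So we ask: \emph{does the intended reading of $\square$ have an arithmetical realization, and what is the exact logic of that realization?}

We read $\square$ as a formalized version of the slash of Kleene \cite{kle} and Aczel \cite{acz}. The slash of a sentence $A$ is again a sentence, and it is true if and only if $A$ is provable. It provably implies $A$, and it commutes with disjunction. This works for HA and for every sound extension that is verifiably closed under its own slash. All theorems of $EL4$ become true. So do two further schemes (G) and (M), both consequences of L\"ob's theorem. Our main result, Theorem \ref{main}, says that there is nothing else: $EL4+(G)+(M)$ is sound and complete for this class of theories, and already complete for one theory $\HA+\Gamma$ with $\Gamma$ a true sentence. The interpretation of $K$ is allowed to vary, and operators of a simple explicit form suffice for completeness. The S5 axiom, defended in \cite{lew3} for informal proof, collapses intuitionistic into classical logic when (M) is present.

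The classical model for our result is the theorem of Kuznetsov--Muravitsky, Goldblatt and Boolos that Grzegorczyk's logic is the logic of ``provable and true'' in Peano Arithmetic PA (see \cite{gol,boo}), which rests on Solovay's theorem \cite{sol}. Formalized slashes and related translations are established tools in the study of HA \cite{tro,vis82,vis02}, and we claim no novelty for their basic properties. Our completeness proof borrows the Solovay functions with which de Jongh and Visser \cite{jonvis} embed Heyting algebras into the unsound theory $\HA^*$ (see also \cite{viszoe}), as well as Smory\'nski's gluing of Kripke models \cite{smo}. The additional work here is to embed the slash operation too, and to keep the theory sound.

Three other lines of research are close in spirit. Mojtahedi \cite{moj} axiomatizes the logic of G\"odel's predicate for HA. Onoprienko and Vereshchagin \cite{onover} give a realizability semantics for a two-sorted combination of classical and intuitionistic logic. An S4 modality that preserves disjunction occurs in the local toposes of Awodey, Birkedal and Scott \cite{abs}. To our knowledge, the modal logic of the slash has not been considered before.

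\section{Deductive systems}

The set $Fm$ of formulas is generated from propositional variables by $\bot,\wedge,\vee,\rightarrow,\square$ and $K$. Formulas without $\square$ and $K$ form the set $Fm_0$. We keep the numbering of the axiom schemes in \cite{lew2}:

\medskip
\noindent (INT) substitution-instances of theorems of IPC\\
(A1) $\square(\varphi\vee\psi)\rightarrow(\square\varphi\vee\square\psi)$\\
(A2) $\square\varphi\rightarrow\varphi$\\
(A3) $\square(\varphi\rightarrow\psi)\rightarrow\square(\square\varphi\rightarrow\square\psi)$\\
(A4) $\square\varphi\rightarrow\square\square\varphi$\\
(A5) $\neg\square\varphi\rightarrow\square\neg\square\varphi$\\
(A6) $K(\varphi\rightarrow\psi)\rightarrow(K\varphi\rightarrow K\psi)$\\
(A7) $\square\varphi\rightarrow\square K\varphi$\\
(A8) $K\varphi\rightarrow\neg\neg\varphi$

\medskip
The rules are Modus Ponens MP and Axiom Necessitation AN, which yields $\square\varphi$ for each axiom $\varphi$. All formulas $\varphi\vee\neg\varphi$ are added as theorems; they are not axioms, so AN does not apply to them. $EL5$ has all the listed axioms, and $EL4$ has all except (A5). The distribution law $\square(\varphi\rightarrow\psi)\rightarrow(\square\varphi\rightarrow\square\psi)$ follows from (INT), (A2) and (A3) by MP.

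We abbreviate
\[
\theta(\varphi,\psi,\chi):=\big(\psi\wedge(\square\varphi\rightarrow\square\chi)\big)\rightarrow\square\big(\varphi\rightarrow(\psi\vee\chi)\big)
\]
and introduce two new schemes:

\medskip
\noindent (G) $\square\big(\square\theta(\varphi,\psi,\chi)\rightarrow\chi\big)\rightarrow\chi$\\
(M) $\neg\square\neg(\varphi\rightarrow\square\varphi)$

\begin{definition}
$ELG$ is $EL4$ with (G) and (M) as additional axioms, to which AN applies.
\end{definition}

Scheme (G) has the shape of Grzegorczyk's axiom $\square(\square(\chi\rightarrow\square\chi)\rightarrow\chi)\rightarrow\chi$. Scheme (M) says that one can never refute that a given proposition implies its own provability. Like McKinsey's axiom, it will supply end points in models.

\begin{lemma}\label{collapse}
$EL5+(M)$ proves $\square(\varphi\vee\neg\varphi)$.
\end{lemma}

\begin{proof}
Let $\alpha=\varphi\vee\neg\varphi$. The formula $\neg\square\alpha\rightarrow\neg(\alpha\rightarrow\square\alpha)$ belongs to (INT). So AN, distribution and (M) give $\neg\square\neg\square\alpha$. By (A5) and classical logic we get $\square\alpha$.
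\end{proof}

\section{Arithmetical semantics}

We formulate HA with symbols for all primitive recursive functions, and we take $\Sigma_1$-formulas in the form $\exists y\,(t=0)$. A \emph{theory} $T$ is HA together with a primitive recursively presented set of sentences, its \emph{extra axioms}. ``True'' means true in $\mathbb N$, and $T$ is \emph{sound} if its theorems are true. Our metatheory is classical.

We write $\pr A$ for the usual $\Sigma_1$-formula saying that $A$, with numerals substituted for its free variables, is provable in $T$. Recall that $T\vdash A$ implies $\HA\vdash\pr A$, and that HA proves the closure of $\pr$ under the rules of logic, $S\rightarrow\pr S$ for $S\in\Sigma_1$, and L\"ob's principle $\pr(\pr A\rightarrow A)\rightarrow\pr A$ (see, e.g., \cite[Section 2.1]{viszoe}). We begin with two negative observations.

\begin{lemma}\label{nogo}
Let $T$ be a sound theory.\\
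(a) If $\square A$ is read as $A\wedge\pr A$, then some instance of (A1) is unprovable in $T$.\\
(b) If $\square A$ is read as $b(A)$, where $b$ is a computable map on sentences such that $b(A)$ is true iff $T\vdash A$, then some instance of (A5) is false.
\end{lemma}

\begin{proof}
(a) Let $A=\neg\pr\bot$ and suppose $T$ proves the instance for $A\vee\neg A$. In $T$, assume $\pr\neg A$ and $A$. The instance yields $\pr A$ or $\neg A$. Both contradict $A$, the first by L\"ob's principle. Hence $T\vdash\pr\neg A\rightarrow\neg A$. By L\"ob's theorem, $T$ proves the false sentence $\neg A$.

(b) Otherwise $T\nvdash A$ would be equivalent to $T\vdash\neg b(A)$, and $T$ would be decidable.
\end{proof}

\begin{definition}
The \emph{slash} $A^s$ of an arithmetical formula $A$, relative to $T$, is defined by recursion. It leaves atomic formulas and $\bot$ unchanged, it commutes with $\wedge$, $\vee$ and $\exists$, and
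\begin{align*}
(A\rightarrow B)^s&:=(A^s\rightarrow B^s)\wedge(A\rightarrow B)\wedge\pr(A\rightarrow B),\\
(\forall xA)^s&:=\forall xA^s\wedge\pr\forall xA.
\end{align*}
\end{definition}

This is Aczel's slash written inside arithmetic, with the extra conjunct $A\rightarrow B$ familiar from realizability with truth. Note that $\Sigma_1$-formulas are left unchanged.

\begin{lemma}\label{basic}
For every theory $T$:\\
(a) $\HA\vdash A^s\rightarrow(A\wedge\pr A)$.\\
(b) If $B_1,\dots,B_n\vdash_{\HA}A$, then $B_1^s,\dots,B_n^s\vdash_{\HA}A^s$.\\
(c) $\HA\vdash\pr\bot\rightarrow(A\leftrightarrow A^s)$.
\end{lemma}

\begin{proof}
Items (a) and (c) follow by induction on $A$. So does the fact that the slash commutes, provably in HA, with substitution of terms.

For (b) we use induction on natural deductions. The rules for $\bot,\wedge,\vee,\exists$ and the eliminations of $\rightarrow,\forall$ translate directly. Suppose $A\rightarrow B$ or $\forall xA$ is introduced under assumptions $\Delta$. The induction hypothesis gives the first conjunct of its slash. The other conjuncts follow because, by (a), $\Delta^s$ yields $D$ and $\pr D$ for each $D\in\Delta$. The axioms other than induction can be taken to be equations or implications between atomic formulas and $\bot$, and their slashes are clearly provable. Finally, treat induction as the rule that infers $\forall xA$ from $A(0)$ and $\forall x(A(x)\rightarrow A(x+1))$. The slashed premises give $\forall xA^s$ by induction in HA, and they give $\pr\forall xA$ by (a).
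\end{proof}

By (b), the slash respects HA-provable equivalence. By (a), for a primitive recursive condition $P$,
\begin{equation}\label{guard}
\HA\vdash(\forall x(P\rightarrow A))^s\leftrightarrow\big(\forall x(P\rightarrow A^s)\wedge\pr\forall x(P\rightarrow A)\big).
\end{equation}

\begin{definition}
$T$ is \emph{slash-closed} if HA proves the statement ``$T\vdash B^s$ for every extra axiom $B$ of $T$''.
\end{definition}

HA is trivially slash-closed. So is HA with Markov's Principle: the slashed premises $(\forall x(A\vee\neg A))^s$ and $(\neg\neg\exists xA)^s$ give an $x$ with $A(x)$, and for this $x$ the disjunction $A^s\vee(\neg A)^s$ leaves only $A^s$. A theory $\HA+\Gamma$ with a single extra axiom is slash-closed as soon as it proves $\Gamma^s$, since HA proves all true $\Sigma_1$-sentences.

The proof of Lemma \ref{basic}(b) is a primitive recursive transformation of derivations whose correctness is verifiable in HA. Hence, for slash-closed $T$,
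\begin{equation}\label{closed}
T\vdash A\ \text{ implies }\ T\vdash A^s,\qquad\text{and}\qquad\HA\vdash\pr A\rightarrow\pr(A^s).
\end{equation}

\begin{definition}\label{know}
A \emph{knowledge operator} for $T$ is a map $\kk$ from sentences to sentences such that, for all $A,B$, the theory $T$ proves
\[
A^s\rightarrow\kk A,\qquad\kk(A\rightarrow B)\rightarrow(\kk A\rightarrow\kk B),\qquad\kk A\rightarrow\neg\neg A.
\]
A \emph{realization} over $T$ consists of a knowledge operator $\kk$ and a map $\varphi\mapsto\varphi^*$ from $Fm$ to sentences that commutes with $\bot,\wedge,\vee,\rightarrow$ and satisfies $(\square\varphi)^*=(\varphi^*)^s$ and $(K\varphi)^*=\kk(\varphi^*)$.
\end{definition}

For $T=\HA$, one knowledge operator sends $A$ to ``$\neg\neg A$, and $A$ is provable in PA''. The chain ``intuitionistic truth $\Rightarrow$ knowledge $\Rightarrow$ classical truth'' of \cite{artpro,lew2} then becomes ``provable in HA $\Rightarrow$ provable in PA $\Rightarrow$ true''.

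Further examples exist for every $T$. By Lemma \ref{basic}(b), any sentences $C_1,D_1,\dots,C_n,D_n$ define a knowledge operator
\begin{equation}\label{finitary}
\kk A:=\neg\neg A\wedge\bigwedge_{j=1}^n\big(D_j\vee(C_j\rightarrow A)^s\big).
\end{equation}
We call these operators \emph{finitary}.\footnote{One may read \eqref{finitary} in the manner of relevant-alternatives accounts of knowledge \cite{dlew}: each alternative $C_j$ has either been eliminated, as expressed by $D_j$, or provably implies $A$.}

\section{Soundness and finite models}

\begin{theorem}[Soundness]\label{sound}
Let $T$ be sound and slash-closed. A sentence $A^s$ is true iff $T\vdash A$. Under every realization over $T$, the axioms of $ELG$ become provable in $T$ and the theorems of $ELG$ become true.
\end{theorem}

\begin{proof}
The first claim follows from Lemma \ref{basic}(a), \eqref{closed} and the soundness of $T$. It makes AN sound once the axioms are shown to be provable. MP and excluded middle hold in $\mathbb N$. So it remains to check the axioms, of which (INT), (A1), (A2), (A6) and (A8) are immediate.

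For (A4) we prove $A^s\leftrightarrow A^{ss}$ in HA by induction on $A$. Only the left-to-right direction for $\rightarrow$ and $\forall$ needs attention. The formula $(A\rightarrow B)^{ss}$ is the conjunction of $(A\rightarrow B)^s$, $\pr(A\rightarrow B)$ and
\[
(A^s\rightarrow B^s)^s=(A^{ss}\rightarrow B^{ss})\wedge(A^s\rightarrow B^s)\wedge\pr(A^s\rightarrow B^s).
\]
All of these follow from $(A\rightarrow B)^s$ by the induction hypothesis and \eqref{closed}. In the same way, $(\forall xA)^s$ implies $\forall xA^{ss}\wedge\pr\forall xA^s\wedge\pr\forall xA$, which is $(\forall xA)^{ss}$. The computation for $\rightarrow$ also proves (A3). For (A7), apply \eqref{closed} to $A^s\rightarrow\kk A$ to obtain $A^{ss}\rightarrow(\kk A)^s$, and use (A4).

For (M), assume $(\neg(A\rightarrow A^s))^s$. By Lemma \ref{basic}(a) and (c) we get $\neg\pr\bot$ and $\pr\neg\pr\bot$. This contradicts L\"ob's principle.

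For (G), let $\Theta$ be $(B\wedge(A^s\rightarrow C^s))\rightarrow(A\rightarrow(B\vee C))^s$. The three conjuncts of $(A\rightarrow(B\vee C))^s$ follow from $A^s\rightarrow C^s$, from $B$, and from $\pr C$, respectively. Thus $\pr C\vdash_{\HA}\Theta$. As $\pr C$ is $\Sigma_1$, Lemma \ref{basic}(b) gives $\HA\vdash\pr C\rightarrow\Theta^s$. Now assume $(\Theta^s\rightarrow C)^s$. Then $\pr C\rightarrow C$ and $\pr(\pr C\rightarrow C)$. L\"ob's principle yields $\pr C$, and hence $C$.
\end{proof}

In particular, the Lindenbaum algebra of such a theory, with the slash, a knowledge operator and the ultrafilter of true sentences, is an $EL4$-model in the sense of \cite{lew2}. We next describe the finite models that will be embedded into one of these algebras.

\begin{definition}\label{frame}
Let $(W,\le)$ be a finite poset with least element $r$, and let $f\colon W\rightarrow W$ be monotone with $f(f(w))=f(w)\le w$. A point $x$ is \emph{fixed} if $f(x)=x$, and its \emph{fibre} is then $f^{-1}(x)$. We call $(W,\le,f)$ a \emph{frame} if:\\
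(F1) every fibre has at most two elements;\\
(F2) for every non-fixed $w$ there is a fixed point $m$, maximal in $W$, with $f(w)<m$ and $w\not\le m$;\\
(F3) the fibre of $r$ contains a point $a$ that is maximal in $W$.

An \emph{epistemic frame} has in addition a binary relation $R$ such that:\\
(F4) $wRv$ implies $f(w)\le v$, and also $w'Rv$ for all $w'\le w$;\\
(F5) $mRm$ for every maximal point $m$.
\end{definition}

The upsets of $W$ form a Heyting algebra, whose implication we write as $\Rightarrow$. We put
\[
\square X:=f^{-1}(X),\qquad KX:=\{w\mid v\in X\text{ whenever }wRv\},
\]
and $\up x:=\{w\mid x\le w\}$, $\Up x:=\{w\mid x<w\}$. An assignment $\gamma$ of upsets to variables extends to $Fm$. A \emph{finite model} is an epistemic frame with an assignment, and $\varphi$ is \emph{true} in it if $a\in\gamma(\varphi)$.

For the rest of this section, fix a maximal $ELG$-consistent set $\Phi$ and put $x_0=\{\psi\mid\square\psi\in\Phi\}$. By AN, $x_0$ contains all axioms. A \emph{prime set} is a set $u\supseteq x_0$ of formulas that is closed under MP, omits $\bot$, and contains a disjunct of each of its disjunctions. We use the standard extension lemma of intuitionistic logic: an MP-closed superset of $x_0$ that omits $\varphi\rightarrow\psi$ extends to a prime set containing $\varphi$ and omitting $\psi$.

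For prime $u$ put $g(u)=\{\psi\mid\square\psi\in u\}$. By (A1)--(A4), $g(u)$ is prime and $g(g(u))=g(u)\subseteq u$. The set $\Phi$ is a maximal prime set, and $g(\Phi)=x_0$. Call $u$ \emph{fixed} if $g(u)=u$. Unions of nonempty chains of fixed prime sets are fixed and prime, so Zorn's Lemma applies to them.

\begin{lemma}\label{canon}
(a) If $x$ is maximal among the fixed prime sets omitting $\chi$, then at most one prime set $u\neq x$ has $g(u)=x$.\\
(b) Every fixed prime set extends to a fixed prime set that is maximal among all prime sets.\\
(c) If $u$ is prime and $K\psi\notin u$, then some prime set omits $\psi$ and includes both $g(u)$ and $\{\chi\mid K\chi\in u\}$.
\end{lemma}

\begin{proof}
(a) We first show that $x$ contains every formula $\theta=\theta(\varphi,\psi,\square\chi)$. Since $x$ is fixed and omits $\square\chi$, axiom (G) shows that $x$ omits $\square\theta\rightarrow\square\chi$. Take a prime $y\supseteq x$ containing $\square\theta$ and omitting $\square\chi$. Then $g(y)\supseteq x$ is fixed and omits $\chi$. So $g(y)=x$ and $\theta\in x$.

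Now suppose $g(u)=g(u')=x$, $u'\neq x$ and $u\not\subseteq u'$. Choose $\varphi\in u'\smallsetminus x$ and $\psi\in u\smallsetminus u'$. If a prime $y\supseteq x$ contains $\square\varphi$, then $g(y)\supsetneq x$, so $\chi\in g(y)$ and $\square\square\chi\in y$. Thus $\square\varphi\rightarrow\square\square\chi\in x$. The antecedent of $\theta$ therefore lies in $u$, and so $\varphi\rightarrow(\psi\vee\square\chi)\in g(u)=x\subseteq u'$. This gives $\psi\in u'$ or $\chi\in g(u')=x$, a contradiction. The claim follows by symmetry.

(b) Extend the given set to a maximal fixed prime set $x$. Then $g(u)=x$ for all prime $u\supseteq x$. Suppose such a $u$ contains some $\psi\notin x$. Then $\alpha=\psi\vee\neg\psi$ is not in $x$. So no prime extension of $x$ contains $\square\alpha$, and $\neg\square\alpha\in x$. As in Lemma \ref{collapse}, we get $\neg(\alpha\rightarrow\square\alpha)\in x$. Since $x$ is fixed, this contradicts (M).

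(c) The set $\{\chi\mid K\chi\in u\}$ omits $\psi$, is closed under MP by (A6), and includes $g(u)$ by (A7) and (A2).
\end{proof}

\begin{lemma}\label{fmp}
Every formula $\varphi\notin\Phi$ is false in some finite model.
\end{lemma}

\begin{proof}
Let $\Sigma$ consist of the subformulas $\psi$ of $\varphi$ together with the corresponding formulas $\square\psi$. The \emph{type} of a prime set $u$ is $\ell(u)=u\cap\Sigma$. By (A2) and (A4), $\ell(u)\subseteq\ell(v)$ implies $\ell(g(u))\subseteq\ell(g(v))$. Let $c(u)$ be the number of types of prime extensions of $u$. For a type $\sigma$ put
\[
\rho(\sigma)=\min\{c(g(v))\mid\ell(v)=\sigma\},\qquad
\delta_\sigma=\bigwedge\sigma\rightarrow\bigvee(\Sigma\smallsetminus\sigma).
\]
A prime set omits $\delta_\sigma$ iff it has a prime extension of type $\sigma$. List the types as $\sigma_1,\dots,\sigma_n$ so that $\rho$ is non-increasing and, where $\rho$ is constant, cardinality is non-decreasing.

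For $1\le i\le n$, take a $v$ that attains $\rho(\sigma_i)$. Extend $g(v)$ to a set $x_i$ that is maximal among the fixed prime sets omitting $\delta_{\sigma_i}$, and choose a prime $v_i\supseteq x_i$ of type $\sigma_i$. Then $g(v_i)=x_i$ by maximality, and hence $c(x_i)=\rho(\sigma_i)$ by minimality. We claim:
\begin{equation}\label{later}
\text{if $i\ge1$ and $u\supsetneq x_i$ is prime, then $\ell(u)=\sigma_j$ for some $j\ge i$.}
\end{equation}
If $g(u)\neq x_i$, then $\delta_{\sigma_i}\in g(u)$, so $\rho(\ell(u))\le c(g(u))<c(x_i)=\rho(\sigma_i)$. If $g(u)=x_i$, then $\rho(\ell(u))\le\rho(\sigma_i)$. Moreover $v_i\in\{x_i,u\}$ by Lemma \ref{canon}(a), so $\ell(u)\supseteq\sigma_i$. This proves \eqref{later}.

Put $v_0=\Phi$. For $0\le i\le n$ choose $z_i\supseteq x_i$ as in Lemma \ref{canon}(b). Let $W=\{0,\dots,n\}\times\{0,1,2\}$, and attach to its points the prime sets
\[
t(i,0)=x_i,\qquad t(i,1)=v_i,\qquad t(i,2)=z_i.
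\]
Write $\ell(p)$ for $\ell(t(p))$. For points $p,q$ with second coordinate $0$ or $1$, let $p<q$ iff $p\neq(0,1)$, $p$ precedes $q$ lexicographically, and $\ell(p)\subseteq\ell(q)$. Each $(j,2)$ is added as a maximal point whose strict predecessors are the points $p\le(j,0)$. Put $f(i,0)=f(i,1)=(i,0)$ and $f(i,2)=(i,2)$.

Types increase along $\le$, and $t(f(p))=g(t(p))$. It follows that $f$ is monotone. We obtain a frame with $r=(0,0)$ and $a=(0,1)$, in which $(i,2)$ witnesses (F2) for $(i,1)$. Furthermore,
\begin{equation}\label{back}
\text{if $u\supseteq t(p)$ is prime, then $\ell(u)=\ell(q)$ for some $q\ge p$.}
\end{equation}
If $u=t(p)$, take $q=p$. This covers $p=(0,1)$ and $p=(i,2)$. Otherwise take $q=(j,1)$ with $\sigma_j=\ell(u)$; then $q\ge p$ either because $p=r$ or by \eqref{later}.

Let $pRq$ iff $f(p)\le q$ and $\psi\in\ell(q)$ for all $K\psi\in\ell(p)$. Then (F4) holds. If $p$ is maximal, then by \eqref{back} $\ell(p)$ is the type of a maximal prime set. Such a set contains $\psi$ whenever it contains $\neg\neg\psi$, so (A8) gives (F5).

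Assign to each variable the set of points whose type contains it. By induction on subformulas $\psi$ of $\varphi$, we have $p\in\gamma(\psi)$ iff $\psi\in\ell(p)$. The step for $\rightarrow$ uses \eqref{back}. The step for $\square$ uses $t(f(p))=g(t(p))$. The step for $K$ uses Lemma \ref{canon}(c), followed by \eqref{back} at the point $f(p)$. Since $t(a)=\Phi$, we conclude that $a\notin\gamma(\varphi)$.
\end{proof}

\section{Completeness and some consequences}

We construct one theory $T_0=\HA+\Gamma$ into which all frames embed. From now on, $\pr$ and the slash refer to $T_0$ unless stated otherwise.

Fix a primitive recursive list $(W_i,\le_i,f_i)$ of all frames, up to isomorphism, such that HA proves every entry to be a frame. Points and upsets are coded by numbers, and we drop the index $i$ when possible. By (F2), every frame has a fixed maximal point; let $t_i$ be the first one. If $x$ is fixed and its fibre is $\{x,w\}$ with $w\neq x$, let $\mu(x)$ be the first point $m$ that witnesses (F2) for $w$. For all other points $v$ let $\mu(v)=r$.

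We define functions $h_i$, a formula $N_i(v)$ with free variables $i,v$, and the sentence $\Gamma$ simultaneously. Fix a primitive recursive list of all triples of numbers in which, provably, each triple occurs infinitely often. Let $h_i(0)$ be the root of $W_i$. Let $(j,v,d)$ be the $n$-th triple. We say that \emph{$j$ acts at stage $n$} if
\[
v\in W_j,\qquad d\text{ is a $T_0$-proof of }N_j(v),\qquad h_j(n)<f_j(v).
\]
In that case put $h_j(n+1)=f_j(v)$, and $h_i(n+1)=t_i$ for all $i\neq j$. Otherwise put $h_i(n+1)=h_i(n)$ for all $i$. For points $v$ and upsets $X$ of $W_i$ let
\begin{align*}
H(X)&:=\exists n\ h(n)\in X,\\
N(v)&\leftrightarrow\big(H(\up f(v))\rightarrow(H(\Up f(v))\vee\neg H(\up\mu(v)))\big),\\
E(X)&:=\forall v\in W\smallsetminus X\ N(v).
\end{align*}
Let $\Gamma_i$ say that for all upsets $X,Y$ of $W_i$:

\medskip
\noindent ($\Gamma$1) $E(\square X)\leftrightarrow H(X)$\\
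($\Gamma$2) $E(X\cup Y)\rightarrow(E(X)\vee E(Y))$\\
($\Gamma$3) $(E(X)\rightarrow E(Y))\rightarrow E(X\Rightarrow Y)$

\medskip
\noindent Finally, $\Gamma\leftrightarrow\forall i\,\Gamma_i$.

Once $j$ has acted, all other functions sit at maximal points. So at most one index ever acts, and each stage has a finite description. Thus $h_i(n)$ is primitive recursive in $i$, $n$ and the G\"odel numbers of $N$ and $\Gamma$. The simultaneous diagonal lemma provides $N$ and $\Gamma$ for which the two defining equivalences are provable in HA.

HA proves that each $h_i$ is non-decreasing and takes only fixed points as values. Hence it proves that $H$ preserves finite intersections and unions, and that $H(\square X)\leftrightarrow H(X)$. It also proves that $E$ preserves finite intersections. Consequently, under the assumption $\Gamma_i$, the map $E$ preserves all Heyting operations of $W_i$.

\begin{lemma}\label{selfslash}
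$T_0$ proves $E(X)^s\leftrightarrow H(X)$, uniformly in $i$ and $X$. Moreover, $T_0$ is slash-closed.
\end{lemma}

\begin{proof}
We reason in $T_0$, with $i$ arbitrary. Theorems of $T_0$ may also be used under $\pr$. All case distinctions about finite frames are decidable. We need two observations.

\smallskip
\noindent(I) \emph{If $h$ takes the value $x$, $x<f(v)$ and $\pr N(v)$, then $H(\Up x)$.} A proof of $N(v)$ is inspected at some later stage. Either $h$ has left $x$ by then, or it now moves to $f(v)$.

\smallskip
\noindent(II) \emph{If $H(\Up x)$ holds for every value $x$ of $h$ outside $X$, then $H(X)$.} This follows by induction on the number of points above a value of $h$.

\smallskip
By \eqref{guard}, $E(X)^s$ says that $\pr E(X)$ holds and that $N(v)^s$ holds for all $v\notin X$. In turn, $N(v)^s$ is equivalent to the conjunction of $N(v)$, $\pr N(v)$ and
\begin{equation}\label{ns}
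H(\up f(v))\rightarrow\big(H(\Up f(v))\vee(\neg H(\up\mu(v)))^s\big).
\end{equation}

Assume $E(X)^s$. Let $x\notin X$ be a value of $h$ and put $m=\mu(x)$. By \eqref{ns} for $v=x$, we have $H(\Up x)$ or $(\neg H(\up m))^s$. In the second case $\neg H(\up m)$, so $m\neq r$, and $m$ is a fixed point above $x$. We also have $\pr\neg H(\up m)$, and therefore $\pr N(m)$. So (I) gives $H(\Up x)$ in this case too. By (II), $H(X)$.

Conversely, assume $H(X)$. As this formula is $\Sigma_1$, we have $\pr H(X)$. By ($\Gamma$1) and $\square X\subseteq X$, we get $E(X)$ and $\pr E(X)$. Let $v\notin X$. Then $N(v)$ and $\pr N(v)$. If $H(\up f(v))$, then $H(X\cap\up f(v))$, and $f(v)\notin X$ gives $H(\Up f(v))$. So \eqref{ns} holds. This proves the first claim.

It remains to prove $\Gamma^s$. The conditions ($\Gamma$1)--($\Gamma$3) consist of implications $P\rightarrow Q$ that are provable in $T_0$. By \eqref{guard} and the clause for implication, it suffices to prove $P^s\rightarrow Q^s$ for each of them. For ($\Gamma$1) and ($\Gamma$2) this follows from the first claim and the properties of $H$.

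For ($\Gamma$3), put $Z=X\Rightarrow Y$ and assume $(E(X)\rightarrow E(Y))^s$. By the first claim and ($\Gamma$3), its three conjuncts give
\[
H(X)\rightarrow H(Y),\qquad E(Z),\qquad\pr E(Z).
\]
We must show $H(Z)$, and we use (II). Let $x\notin Z$ be a value of $h$, and choose $v\ge x$ in $X\smallsetminus Y$. Then $v\notin Z$ and $f(v)\ge x$. There are three cases, one for each conjunct.
\begin{itemize}
\item $v=x$. Then $H(X)$, hence $H(Y\cap\up x)$. Since $x\notin Y$, we get $H(\Up x)$.
\item $v\neq x$ and $f(v)=x$. By (F1), the fibre of $x$ is $\{x,v\}$, which is disjoint from $Z$. So $Z\cap\up x\subseteq\square\Up x$. From $H(\up x)$ and ($\Gamma$1) we get $E(\up x)$. Together with $E(Z)$ this yields $E(\square\Up x)$, that is, $H(\Up x)$.
\item $f(v)>x$. From $\pr E(Z)$ we get $\pr N(v)$, and (I) yields $H(\Up x)$.\qedhere
\end{itemize}
\end{proof}

To show that $\Gamma$ is true, we use Kripke models of HA. Fix a standard index $i$. A \emph{labelling} of such a model in $W_i$ is a monotone map $\pi$ from its nodes to $W_i$ such that
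\begin{itemize}
\item if $\pi(k)\le v$, then $\pi(k')=v$ for some $k'\ge k$;
\item $k\Vdash H(X)$ iff $f(\pi(k))\in X$, for every upset $X$.
\end{itemize}

\begin{lemma}\label{label}
A Kripke model of HA forces $\Gamma_i$ iff it has a labelling in $W_i$. For every labelling $\pi$,
\[
k\Vdash N(v)\ \text{ iff }\ \pi(k)\not\le v,\qquad\qquad k\Vdash E(X)\ \text{ iff }\ \pi(k)\in X.
\]
\end{lemma}

\begin{proof}
As $i$ is standard, the quantifiers over points and upsets reduce to finite conjunctions. Let $\pi$ be a labelling and $x=f(v)$. A node $k$ forces $H(\up x)$ but not $H(\Up x)$ iff $\pi(k)$ lies in the fibre of $x$. Consider such a node. If $v$ is the top of the fibre, then $\mu(v)=r$, and $k$ does not force $\neg H(\up\mu(v))$. Otherwise $v=x$ and $\mu(v)$ is a fixed maximal point. Then $k$ fails to force $\neg H(\up\mu(v))$ iff $\pi(k)\le\mu(v)$, that is, iff $\pi(k)=x$.

So the nodes that force the antecedent of $N(v)$ but not its consequent are those whose label lies in the fibre of $x$ and is $\le v$. Such a node exists above $k$ iff $\pi(k)\le v$. This proves the first equivalence. The second follows because $X$ is an upset, and it implies ($\Gamma$1)--($\Gamma$3).

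Conversely, suppose $\Gamma_i$ is forced. Then $\{X\mid k\Vdash E(X)\}$ is a prime filter of upsets. So it equals $\{X\mid\pi(k)\in X\}$ for a unique point $\pi(k)$, and $\pi$ is monotone. If $\pi(k)\le v$, then $k\nVdash E(\up v\Rightarrow\Up v)$. By ($\Gamma$3), some $k'\ge k$ forces $E(\up v)$ but not $E(\Up v)$, so $\pi(k')=v$. The condition on $H$ is ($\Gamma$1).
\end{proof}

We recall Smory\'nski's theorem \cite{smo}: if a new root carrying the standard model $\mathbb N$ is placed below a disjoint union of Kripke models of HA, then the result is a Kripke model of HA. (For the empty union the result is just $\mathbb N$.)

\begin{lemma}\label{true}
No index ever acts, and $\Gamma$ is true. For every frame and every upset $X$, the sentence $E(X)$ is true iff $a\in X$.
\end{lemma}

\begin{proof}
Suppose $j$ acts, and work with $W_j$. Since $W_j$ is finite, there is a last action. It is caused by a $T_0$-proof of some $N(v_0)$, and $x=f(v_0)$ is the final value of $h_j$.

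Let $v$ be any point with $f(v)>x$. Then $T_0\nvdash N(v)$, for otherwise $j$ would act again. By Kripke completeness, $N(v)$ fails at a node of some model of $T_0$. By Lemma \ref{label}, this model has a labelling, the node has a label $\le v$, and some node above it has label $v$. Let $\mathcal K_v$ be the submodel generated by the latter node.

Form the disjoint union of the models $\mathcal K_v$. For each $u$ in the fibre of $x$, add a node $k_u$ that carries $\mathbb N$ and has label $u$. Put $k_u$ below $\mathcal K_v$ iff $u\le v$. If the fibre is $\{x,w\}$, also put $k_x$ below $k_w$. By one or two applications of Smory\'nski's theorem, this is a model of HA.

Every point above $x$ either lies in the fibre of $x$ or has $f$-value $>x$. So the labels satisfy the first condition on a labelling. A new node forces a $\Sigma_1$-sentence iff that sentence is true, so it forces $H(X)$ iff $x\in X$. Hence we have a labelling in $W_j$.

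For $i\neq j$, the sentence $H_i(\{t_i\})$ is true and $\Sigma_1$. So HA proves $H_i(X)$ if $t_i\in X$ and refutes it otherwise. The constant map with value $t_i$ is therefore a labelling in $W_i$.

By Lemma \ref{label}, the model forces $\Gamma_i$ for every standard $i$. The old nodes force $\Gamma$ and the new nodes have standard domain, so the whole model forces $\Gamma$. Therefore $k_x\Vdash N(v_0)$. Since $x\le v_0$, this contradicts Lemma \ref{label}.

So every $h_i$ stays at the root. By (F3), the one-node model $\mathbb N$ has, in each $W_i$, the labelling with value $a$. The remaining claims follow from Lemma \ref{label}.
\end{proof}

\begin{theorem}\label{embed}
$T_0=\HA+\Gamma$ is sound and slash-closed. For every finite model, with assignment $\gamma$, there is a realization over $T_0$ with a finitary knowledge operator such that for all $\varphi\in Fm$:
\[
\varphi^*\text{ is true iff }a\in\gamma(\varphi),\qquad\qquad T_0\vdash\varphi^*\text{ iff }\gamma(\varphi)=W.
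\]
\end{theorem}

\begin{proof}
The first claim is contained in Lemmas \ref{selfslash} and \ref{true}. Provably in $T_0$, the map $E$ preserves the Heyting operations, and $E(X)^s\leftrightarrow E(\square X)$ by Lemma \ref{selfslash} and ($\Gamma$1).

For $u\in W$ let $Y_u=\{w\mid\text{not }wRu\}$, which is an upset by (F4). We claim that
\[
KX=\neg\neg X\cap\bigcap_{u\in W}\big(Y_u\cup\square(\up u\Rightarrow X)\big).
\]
If $wRu$, then $f(w)\le u$, so $w\in\square(\up u\Rightarrow X)$ iff $u\in X$. Hence the intersection over $u$ equals $KX$. If $w\in KX$ and $m\ge w$ is maximal, then $wRm$ by (F4) and (F5), so $m\in X$. Thus $KX\subseteq\neg\neg X$, which proves the claim.

Let $\kk$ be the operator \eqref{finitary} given by $C_u=E(\up u)$ and $D_u=E(Y_u)$. Then $T_0\vdash\kk E(X)\leftrightarrow E(KX)$. Realize each variable $\psi$ by $E(\gamma(\psi))$. The slash and $\kk$ respect $T_0$-provable equivalence, by \eqref{closed}. So induction gives $T_0\vdash\varphi^*\leftrightarrow E(\gamma(\varphi))$ for all $\varphi$. Lemma \ref{true} yields the first equivalence. The second is the first applied to $\square\varphi$, by Theorem \ref{sound}.
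\end{proof}

\begin{theorem}[Arithmetical completeness]\label{main}
For $\varphi\in Fm$ the following are equivalent:\\
(i) $\vdash_{ELG}\varphi$.\\
(ii) $\varphi^*$ is true for every realization over every sound slash-closed theory.\\
(iii) $\varphi^*$ is true for every realization over $T_0$ with a finitary knowledge operator.\\
(iv) $\varphi$ is true in every finite model.\\
In particular, $ELG$ is decidable, and $\vdash_{ELG}\square\varphi$ iff $T_0\vdash\varphi^*$ for every realization over $T_0$.
\end{theorem}

\begin{proof}
Theorem \ref{sound} gives (i)$\Rightarrow$(ii), and Theorem \ref{embed} gives (ii)$\Rightarrow$(iii)$\Rightarrow$(iv). An underivable formula lies outside some maximal consistent set, so Lemma \ref{fmp} gives (iv)$\Rightarrow$(i). By (i) and (iv), both the theorems and the non-theorems are recursively enumerable. The last claim follows by applying the equivalences to $\square\varphi$.
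\end{proof}

The same proofs, with the same $T_0$, cover two variants. Deleting $K$, (A6)--(A8) and $R$ gives the theorem for the purely modal language. Deleting (A8), (F5), the third condition of Definition \ref{know} and the conjunct $\neg\neg A$ of \eqref{finitary} gives the theorem for belief instead of knowledge.

The embedding of IPC established in \cite[Theorem 4.7]{lew2} survives the new axioms, and it now has an arithmetical meaning.

\begin{corollary}\label{ipc}
For finite $\Psi\cup\{\chi\}\subseteq Fm_0$ the following are equivalent:\\
(i) $\Psi\vdash_{IPC}\chi$.\\
(ii) $\{\square\psi\mid\psi\in\Psi\}\vdash_{ELG}\square\chi$.\\
(iii) For every substitution $*$ of sentences, if $T_0\vdash\psi^*$ for all $\psi\in\Psi$, then $T_0\vdash\chi^*$.
\end{corollary}

\begin{proof}
AN and distribution give (i)$\Rightarrow$(ii), and Theorem \ref{sound} gives (ii)$\Rightarrow$(iii). If (i) fails, take a finite Kripke model of IPC whose root $r$ forces $\Psi$ but not $\chi$. By duplicating the root we may assume that it has at least two points. Add a copy $a$ of a maximal point, above $r$ only. This does not change forcing at the old points. Put $f(a)=r$, let $f$ fix all other points, and let $R$ be $\le$. This is a finite model in our sense, and Theorem \ref{embed} refutes (iii).
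\end{proof}

Since the slash commutes with $\vee$ and $\exists$, Theorem \ref{sound} shows that $T_0$ has the disjunction and numerical existence properties. So $T_0$ is a \emph{sound} theory with these properties whose admissible propositional rules are just the derivable rules of IPC. For $\HA^*$, the corresponding fact about rules follows from \cite{jonvis}.

The three epistemic principles refuted in \cite[Theorems 4.4--4.6]{lew2} have simple arithmetical counterexamples, so they are not derivable in $ELG$ either. Take $T=\HA$, the knowledge operator based on PA, and a sentence $A$ independent of PA. Then $A\vee\neg A$ refutes $\square K\varphi\rightarrow\square\varphi$, while $A$ and $\neg A$ refute $K\varphi\vee K\neg\varphi$ and $K(\varphi\vee\psi)\rightarrow(K\varphi\vee K\psi)$.

\begin{theorem}
(M) is not derivable in $EL4+(G)$, and (G) is not derivable in $EL4+(M)$.
\end{theorem}

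\begin{proof}
We use two algebras of upsets, with $\square=K=f^{-1}$ and truth at $a$. In both, all axioms of $EL4$ take the value $W$, and $a\in\square X$ iff $X=W$.

First let $W=\{r,a\}$ with $r<a$ and $f$ constantly $r$. Then (M) is false for $\varphi=\{a\}$. The formula $\theta(\varphi,\psi,\chi)$ always has value $W$: this is clear if $\varphi=W$ or $\psi=\varnothing$, and otherwise $\varphi\subseteq\psi$. So (G) reduces to (A2).

Next let $W$ consist of a root $r$ and three maximal points $a,b,m$, with $f(m)=m$ and $f(w)=r$ for $w\neq m$. The upset $\neg(X\Rightarrow\square X)$ contains neither $m$ nor $r$, so (M) always has value $W$. For $\varphi=\{b\}$, $\psi=\{a\}$ and $\chi=\{m\}$ we find $\theta=\{b,m\}$ and $\square\theta=\chi$. This instance of (G) has value $\{m\}$ and is false.
\end{proof}

The sentence $\Gamma$ cannot simply be dropped from Theorem \ref{main}. HA is closed under Harrop's rule (see \cite{tro}), so
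\[
\square(\neg\varphi\rightarrow(\psi\vee\chi))\rightarrow\square((\neg\varphi\rightarrow\psi)\vee(\neg\varphi\rightarrow\chi))
\]
is true under all realizations over HA. By Corollary \ref{ipc}, this scheme is not derivable in $ELG$. We leave open the exact logic of the slash of HA itself, and the exact logics that arise when $K$ is given one fixed interpretation, such as the one based on PA.

\end{document}
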